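# Covariance rank and the complexity of pricing for the vehicle routing problem with stochastic demands

Claude

*Autonomous unpublished manuscript*

## Abstract

Branch-and-price algorithms for the capacitated vehicle routing problem with stochastic demands (CVRPSD) need a tractable pricing problem. The known hardness proofs construct special demand distributions, so they do not say which distributions can be priced. We prove lower bounds for *every* scenario or multivariate normal distribution with polynomially bounded integer data, once two independent auxiliary customers are added. Let $n$ be the number of customers, $r$ the rank of the covariance matrix, and $\rho$ the largest rank of a submatrix that avoids its diagonal.

Pricing q-routes at their exact cost takes time $n^{O(r+1)}$ and is at least as hard as the Hamiltonian path problem on $r+2$ vertices. In particular, it is strongly NP-hard for independent normal demands. If only elementary routes must be costed exactly, every dynamic programming state graph still needs $2^{(\rho-1)/O(\log n)}$ nodes, and for normal demands $n^{O(\rho+1)}$ nodes suffice. A non-uniform reduction gives a weaker lower bound in terms of $\rho$ for arbitrary algorithms. It follows that sampling scenarios can turn an easy pricing problem into a hard one.

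## 1 Introduction

In the capacitated vehicle routing problem with stochastic demands (CVRPSD), routes are planned before the demands are known. A vehicle that runs out of goods makes an extra trip to the depot, and the objective is the expected total distance.

Branch-and-price algorithms for this problem go back to Christiansen and Lysgaard [2007] and Gauvin et al. [2014]. Pricing elementary routes is strongly NP-hard already for deterministic demands [Dror, 1994, Spliet, 2023], so these algorithms price relaxed routes, such as q-routes or the ng-routes of Baldacci et al. [2011]. They also assume independent demands. Gendreau et al. [2016] identified correlated demands as a challenge for the field. Florio et al. [2023] handle correlation caused by a single external factor, while recent work on general scenario sets uses branch-and-cut instead [Ota and Fukasawa, 2025b].

Several hardness results explain this situation. Dinh et al. [2018] proved that pricing chance-constrained q-routes is strongly NP-hard. Fukasawa and Gunter [2023] proved the same for the two-stage cost of q-routes when demands are given by scenarios. They also gave a weaker result for independent normal demands, and asked whether that case is strongly NP-hard. Ota and Fukasawa [2025a] extended the scenario result to all route relaxations and all approximations of the recourse cost that satisfy mild assumptions.

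In each of these proofs the reduction designs the distribution. In an application the distribution is given. One would like to know whether *that* distribution can be priced, and which modelling assumptions cannot be avoided.

Our main contribution is a set of lower bounds that hold for each individual distribution and depend on it only through its covariance matrix $\Sigma$. We treat scenario and multivariate normal distributions, and in this introduction we assume polynomially bounded integer data. Let $r$ be the rank of $\Sigma$, and let $\rho$ be the largest rank of a submatrix with disjoint row and column sets. Up to a factor of three, $\rho$ is the least rank obtainable by changing the diagonal of $\Sigma$.

1. **The exact cost of q-routes is governed by $r$.** Pricing takes time $n^{O(r+1)}$, and for every distribution it contains the Hamiltonian path problem on $r+2$ vertices (Theorem 1). This answers the question of Fukasawa and Gunter, with the dual values written explicitly in the objective.
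2. **No route relaxation avoids $\rho$.** For every distribution, a state graph that costs the elementary routes correctly has $2^{(\rho-1)/O(\log n)}$ nodes. This bound is unconditional. For normal demands $n^{O(\rho+1)}$ nodes suffice, so the exponent is determined up to logarithmic factors (Theorem 2).
3. **Other algorithms do not avoid $\rho$ either.** For every distribution and every relaxation, pricing contains the independent set problem on graphs with $\Theta(\sqrt{\rho/\log n})$ edges, by a non-uniform reduction (Theorem 3).

Consider a class of normal distributions with bounded data that is closed under deleting customers. Unless NP $\subseteq$ P/poly, such a class can be priced in polynomial time exactly when its covariance matrices are diagonal plus bounded rank (Corollary 2). We also show that sampled scenario sets have large $\rho$ with high probability, even when they are drawn from i.i.d. demands. For scenarios, the lower bounds in terms of $\rho$ extend to optimal restocking.

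The upper bounds extend the dynamic program of Christiansen and Lysgaard [2007]. Low rank is a familiar source of tractability in quadratic optimization [Allemand et al., 2001]. Lower bounds for every member of a family are known for treewidth [Chandrasekaran et al., 2008, Del Pia and Khajavirad, 2024]. There, a sparsity pattern is fixed and the reduction chooses the coefficients. Here the coefficients themselves are fixed and may be dense, so unwanted interactions have to be cancelled. Our proofs use the fooling set method [Kushilevitz and Nisan, 1997], the pigeonhole argument behind Siegel's lemma, and the idea of paths that avoid forbidden pairs [Gabow et al., 1976].

Some restrictions should be kept in mind. In the lower bounds we choose the capacity, the metric distances and the dual values, and we add two customers whose demands are independent of all others. These customers leave $\rho$ unchanged and increase $r$ by at most two. The results concern pricing, not the value of the master problem. Finally, for scenario distributions we do not claim that small $\rho$ is sufficient for tractability.

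Section 2 defines the problem. Section 3 introduces the two ranks and shows how the recourse cost measures second moments. Section 4 contains the complexity results.

## 2 Problem Definition & Model Formulation

The CVRPSD is defined on the complete undirected graph with depot $0$ and customers $V_+=\{1,\dots,n\}$. Edge $ij$ has cost $d_{ij}\ge 0$, and the vehicles have integer capacity $Q$. The demand vector $\xi$ has mean $\mu$ and covariance matrix $\Sigma$.

**Definition 1.** Let $U\ge2$ be an integer. A *demand model* with bound $U$ is of one of two types.

- In a *scenario model*, $\xi$ is uniform on a list of $N\le U$ vectors in $\{0,\dots,U\}^n$, with repetitions allowed, and $\mu>0$.
- In a *normal model*, $\xi$ is multivariate normal, $\mu\in\{1,\dots,U\}^n$, and the entries of $\Sigma$ are integers of absolute value at most $U$. Here we put $N=1$.

Let $S=\mathbb E[\xi\xi^T]=\Sigma+\mu\mu^T$. For both types, $\mu_i\ge 1/U$ and $|S_{ij}|\le 2U^2$, and $NS$ is an integer matrix with entries of absolute value at most $U^3$. We write
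$$\lambda=\lceil\log_2(2n^2U^3+1)\rceil=O(\log (nU)).$$

A *q-route* is a walk $R=(0,v_1,\dots,v_p,0)$ through customers with $v_j\neq v_{j+1}$. It is *elementary* if the $v_j$ are distinct, and *feasible* if $\sum_j\mu_{v_j}\le Q$. Let $\psi_j=\xi_{v_1}+\dots+\xi_{v_j}$ and $\psi_0=0$. Repeated visits to a customer thus use the same realized demand. With $\mathrm{RF}(\psi)=\sum_{u\ge1}\mathbb P\{\psi>uQ\}$, the expected cost of $R$ under the classical recourse policy is
$$c_R=d(R)+\sum_{j=1}^p 2d_{0v_j}\,[\mathrm{RF}(\psi_j)-\mathrm{RF}(\psi_{j-1})], \tag{1}$$
where $d(R)$ is the travel cost. An instance is *equidistant* if $d_{0i}$ has the same value $D$ for all customers. In that case (1) telescopes to
$$c_R=d(R)+2D\cdot\mathrm{RF}(\psi_p). \tag{2}$$

Let $\alpha_{iR}$ count the visits of $R$ to customer $i$. For a set $\mathfrak R$ of routes with costs $\hat c_R$ and a fleet of size $\nu$, the set-partitioning formulation is
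$$\min\Big\{\sum_{R\in\mathfrak R}\hat c_Rx_R:\ \sum_{R\in\mathfrak R}\alpha_{iR}x_R=1\ \ \forall i\in V_+,\ \ \sum_{R\in\mathfrak R}x_R=\nu,\ \ x\in\{0,1\}^{\mathfrak R}\Big\}.$$
Only elementary routes occur in integer solutions, so there is freedom in choosing $\mathfrak R$ and $\hat c$. Following the viewpoint of Ota and Fukasawa [2025a], we quantify over these choices.

**Definition 2.** A *pricing scheme* assigns to each instance a set $\mathfrak R$ of feasible q-routes and costs $\hat c_R$, $R\in\mathfrak R$, such that:

- $\mathfrak R$ contains every feasible elementary route, and $\hat c_R=c_R$ for these routes;
- if the instance is equidistant, then $\hat c_R\ge d(R)$ for all $R\in\mathfrak R$.

The second condition holds whenever the estimated recourse cost is nonnegative. Given dual values $\pi\in\mathbb Q^{V_+}$, the *pricing problem* of the scheme is
$$\min_{R\in\mathfrak R}\ \hat c_R-\sum_{i\in V_+}\pi_i\alpha_{iR}. \tag{3}$$
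We omit the dual value of the fleet constraint, which adds a constant. *Exact pricing* refers to the scheme that contains all feasible q-routes and has $\hat c=c$.

Costs under a normal model may be irrational, so we say that an algorithm *solves* (3) if it finds the optimal value up to an additive error of $1/5$. The algorithms below achieve any prescribed precision, since for normal $\psi$ the series $\mathrm{RF}(\psi)$ can be truncated with a Gaussian tail bound. We call data *polynomially bounded* if their magnitudes and a common denominator are at most $(nU)^{O(1)}$.

Dynamic programming algorithms solve (3) on a graph of the following kind.

**Definition 3.** A *state graph* for an instance is an acyclic digraph with a source and a sink, in which each arc has a real weight and at most one customer as its label. For every feasible elementary route $R$, the minimum weight of a source–sink path whose labels spell $R$ must equal $c_R$.

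Nothing is required of paths that spell other walks. The graph does not depend on $\pi$: to price, one subtracts $\pi_i$ from each arc labelled $i$ and computes a shortest path.

## 3 How correlations enter the pricing problem

We write $\Sigma[A,B]$ for the submatrix with rows $A$ and columns $B$.

**Definition 4.** The *rank* of a demand model is $r=\operatorname{rank}\Sigma$. Its *off-diagonal rank* $\rho$ is the maximum of $\operatorname{rank}\Sigma[A,B]$ over disjoint sets $A,B\subseteq V_+$.

The second parameter is classical in factor analysis [Albert, 1944]. Independent demands with positive variances have $r=n$ and $\rho=0$. Adding a common shock gives $\rho\le1$. If the customers form mutually independent pairs with nonzero correlation inside each pair, then $\rho=n/2$. A scenario model has $\rho\le r\le N-1$.

Both families of hard instances in Fukasawa and Gunter [2023] have $r\ge n-1$ and $\rho\le 1$. Their hardness comes from the exact treatment of repeated visits, which makes the diagonal of $\Sigma$ act like a correlation.

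Small off-diagonal rank has a simple structure. Start with $A=B=\emptyset$ and add one new customer to each set as long as $\Sigma[A,B]$ can be kept nonsingular. This takes polynomial time and ends with $|A|=|B|\le\rho$. Let $C=V_+\setminus(A\cup B)$. Since no further step is possible, the Schur complement formula gives
$$\Sigma_{ji}=\Sigma[j,B]\;\Sigma[A,B]^{-1}\,\Sigma[A,i]\qquad\text{for all distinct } i,j\in C. \tag{4}$$
Change the diagonal on $C$ so that (4) also holds for $i=j$. The submatrix with rows $A\cup C$ and columns $B\cup C$ then has rank $|A|$, and the remaining rows and columns add at most $2|A|$. Hence the least rank obtainable by changing the diagonal of $\Sigma$ lies between $\rho$ and $3\rho$.

The recourse cost depends on tail probabilities, which the covariance matrix does not determine in general. We use two auxiliary customers to remove this obstacle. An *extension* of $\xi$ is a demand model of the same type with two additional customers $s$ and $t$, whose demands are independent of each other and of $\xi$. The symbols $n,U,N,\mu,S$ and $V_+$ continue to refer to the original model.

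For $k\in\mathbb Z_{\ge0}^n$ let $|k|=\sum_ik_i$ and
$$\Gamma(k)=\mathrm{RF}(\xi_s+\xi_t+k^T\xi).$$
This is the expected number of failures of a route that visits $s$ and $t$ once and customer $i$ exactly $k_i$ times. We call $k$ *feasible* if $\mathbb E[\xi_s+\xi_t]+\mu^Tk\le Q$. The next lemma makes $\Gamma$ essentially a quadratic function with matrix $S$. Its proof is deferred to Section 4.5.

**Lemma 1.** *Let $\xi$ be a demand model and $K\ge\max\{n,2\}$ an integer. In time polynomial in $nUK$ one can compute an extension of $\xi$, a capacity $Q$, and rationals $a_0,a_1,a_2$ with $0<a_2\le 1/K$, all polynomially bounded in $nUK$, such that the following hold for*
$$f(k)=a_0+a_1\mu^Tk+a_2k^TSk.$$

*(i) $\mathbb E[\xi_s]=Q/3$ and $\mathbb E[\xi_t]>Q/2$.*

*(ii) If $|k|\le K$, then $k$ is feasible, $\Gamma(k)\le 1/K$ and $|\Gamma(k)-f(k)|\le a_2/K$.*

*(iii) If $k$ is feasible and $|\Gamma(k)-f(k)|>a_2/K$, then $\Gamma(k)\ge a_0+a_1\mu^Tk+a_2K|k|$.*

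Each reduction will select a set $I\subseteq V_+$ of *active* customers. A q-route is *admissible* if it visits $s$ and $t$ exactly once and otherwise visits only active customers.

**Lemma 2.** *Take an equidistant instance with the extension and capacity of Lemma 1, and fix $\pi_i$ for $i\in I$. One can choose the other dual values, polynomially bounded in the given data, so that in every pricing scheme all optimal routes are admissible.*

*Proof.* A feasible q-route makes at most $UQ$ visits to $V_+$. Let $\beta$ be an integer larger than $4D+d_{st}+UQ\max_{i\in I}|\pi_i|$. For any route, $\hat c_R$ minus the dual values collected in $I$ is at least $-\beta$. Set $\pi_s=3\beta$, $\pi_t=12\beta$, and $\pi_i=-3\beta$ for $i\in V_+\setminus I$.

By Lemma 1(ii), the elementary route $(0,s,t,0)$ is feasible and has reduced cost at most $\beta-15\beta=-14\beta$. By Lemma 1(i), a feasible route visits $t$ at most once. It visits $s$ at most three times, and at most once if it also visits $t$. So a route without $t$ has reduced cost at least $-10\beta$. A route with $t$ that misses $s$ or visits an inactive customer has reduced cost at least $-13\beta$. $\square$

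## 4 Complexity of pricing for a fixed distribution

We first treat exact pricing. We then turn to arbitrary schemes, beginning with state graphs and continuing with general algorithms.

### 4.1 Exact costs

**Theorem 1.** *Let $\xi$ be a demand model of rank $r$.*

*(a) Every instance with demands $\xi$ has a state graph with $(nUQ)^{O(r+1)}$ nodes on which exact pricing is a shortest path problem. The graph can be built in time polynomial in this bound and the input length.*

*(b) Given $\xi$ and a graph $H$ with $h$ vertices, $3\le h\le r+2$, one can construct in time polynomial in $nU$ a metric instance on an extension of $\xi$, dual values, and a number $\kappa$, all polynomially bounded, with the following property. The optimal value of exact pricing is at most $\kappa$ if $H$ has a Hamiltonian path, and at least $\kappa+1/2$ otherwise.*

*Proof.* (a) Let $k$ be the vector of visit counts of a feasible partial route. We show that the law of $k^T\xi$ is determined by at most $r+1$ integers that are linear in $k$.

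In a scenario model, the scenario vectors span an affine space of dimension $r$. So at most $r+1$ of them form a basis of their linear span. The cumulative demands in these scenarios determine those in all the others, and they lie in $\{0,\dots,U^2Q\}$.

In a normal model, choose $I$ with $|I|=r$ and $\Sigma[I,I]$ nonsingular. Then $\Sigma=\Sigma[V_+,I]\,\Sigma[I,I]^{-1}\Sigma[I,V_+]$. So the law is determined by $\mu^Tk\in\{0,\dots,Q\}$ and $\Sigma[I,V_+]k\in\{-UQ,\dots,UQ\}^r$.

A state consists of these integers and the last vertex $i$. Appending a customer $j\ne i$ is allowed if the mean stays at most $Q$. The corresponding arc has label $j$, and its weight is $d_{ij}$ plus $2d_{0j}$ times the change in $\mathrm{RF}$. Every state other than the source has an arc of weight $d_{i0}$ to the sink. The mean increases along labelled arcs, so the graph is acyclic. By (1), its source–sink paths correspond to the feasible q-routes and have their exact costs.

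(b) Choose $I$ with $|I|=h-2$ and $\Sigma[I,I]$ positive definite, and let $\mathbf 1$ be the indicator vector of $I$. Then $S[I,I]$ is also positive definite. Since $NS$ is integral,
$$y^TSy\ge 1/U\quad\text{for every nonzero integer vector $y$ supported on $I$.} \tag{5}$$

Apply Lemma 1 with $K=4(n+2)U^2$, and identify the vertices of $H$ with $I\cup\{s,t\}$. Two customers are at distance $1$ if they are adjacent in $H$, and at distance $2$ otherwise. Let $\Lambda=Uh$, and let all depot distances be $D=\Lambda/(2a_2)\geq 1$. These distances are metric. Put
$$\pi_i=2Da_1\mu_i+2\Lambda(S\mathbf 1)_i\qquad(i\in I),$$
and complete $\pi$ by Lemma 2. Let
$$\kappa_1=2D+2Da_0-\Lambda\mathbf 1^TS\mathbf 1-\pi_s-\pi_t.$$

Consider a feasible admissible route $R$ with visit counts $k$, and let $d^\circ(R)=d(R)-2D$. Suppose first that $|\Gamma(k)-f(k)|\le a_2/K$. By (2), the reduced cost of $R$ is within $\Lambda/K\le1/4$ of
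$$\kappa_1+d^\circ(R)+\Lambda\,(k-\mathbf 1)^TS(k-\mathbf 1).$$
If $k\neq\mathbf 1$, this expression is at least $\kappa_1+h$ by (5). If $k=\mathbf 1$, it equals $\kappa_1+h-1$ when $R$ follows a Hamiltonian path of $H$, and is at least $\kappa_1+h$ otherwise. By Lemma 1(ii), the vector $k=\mathbf 1$ is feasible and falls under this first case.

In the remaining case, Lemma 1(iii) shows that the reduced cost is at least
$$\kappa_1+\Lambda\mathbf 1^TS\mathbf 1+\Lambda\big(K|k|-2k^TS\mathbf 1\big).$$
Since $2(S\mathbf 1)_i\le4nU^2\le K$, this is at least $\kappa_1+h$ by (5). The theorem follows with $\kappa=\kappa_1+h-3/4$. $\square$

Taking $\Sigma$ to be the identity matrix gives the following.

**Corollary 1.** *Exact pricing is strongly NP-hard for independent normal demands, even if the distances are metric and all but two customers have mean and variance one.*

### 4.2 State graphs for arbitrary route relaxations

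A scheme may assign convenient costs to routes with repeated visits. We now show that this removes the dependence on the diagonal of $\Sigma$ for normal demands, and that no scheme removes the dependence on $\rho$.

**Theorem 2.** *Let $\xi$ be a demand model with off-diagonal rank $\rho$.*

*(a) There is a pricing scheme for normal models whose pricing problem is a shortest path problem on a state graph with $Q\,(nU)^{O(\rho+1)}$ nodes. The graph can be built in time polynomial in this bound and the input length.*

*(b) For both types of model, there is a polynomially bounded metric instance on an extension of $\xi$ for which every state graph has at least $2^{(\rho-1)/\lambda}$ nodes.*

*Proof.* (a) Take $A,B,C$ as in (4). A state records:

- the last vertex;
- a mean in $\{0,\dots,Q\}$ and a variance $v\in\{0,\dots,n^2U\}$;
- the set $Z$ of visited customers in $A\cup B$;
- a vector $p\in\{-nU,\dots,nU\}^{A\cup B}$, where $p_j$ is the sum of $\Sigma_{ji}$ over the visited customers $i\in C$.

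To append a customer $j\notin Z$ other than the last one, compute
$$\gamma=\sum_{i\in Z}\Sigma_{ji}+\begin{cases}p_j& j\in A\cup B,\\ \Sigma[j,B]\,\Sigma[A,B]^{-1}p_A& j\in C.\end{cases}$$
Replace $v$ by $v+\Sigma_{jj}+2\gamma$, and update the other components according to their definitions. Discard the transition if a component leaves its stated set of values. Arc weights are defined as in Theorem 1(a), using the normal law with the recorded mean and variance. Let $\mathfrak R$ be the set of walks spelled by source–sink paths, and let $\hat c_R$ be the weight of the path that spells $R$.

On an elementary route, (4) shows that $\gamma$ is the covariance between $\xi_j$ and the preceding cumulative demand. So the recorded variance is correct. No transition of a feasible elementary route is discarded, and its weight is $c_R$. In an equidistant instance, the recourse terms of any path telescope to a nonnegative number. Thus we have a pricing scheme. The number of states is $O(n^3UQ\,(4nU+2)^{2\rho})$.

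(b) We may assume $\rho\ge2$. The matrix $S-\Sigma$ has rank one, so there are disjoint sets $A,B$ of size $q\ge\rho-1$ with $S[A,B]$ nonsingular. We regard vectors indexed by $A$ or $B$ as vectors indexed by $V_+$.

**Claim 1:** There are a set $X\subseteq\{0,1\}^A$ with $|X|\ge2^{q/\lambda}$ and a map $y:X\to\{0,1\}^B$ such that
$$(x-x')^TS\,(y(x)-y(x'))\le-1/U\qquad\text{for all distinct }x,x'\in X.$$

*Proof:* For $x\in\{0,1\}^A$ and $i\in B$, put $z_i(x)=(NSx)_i+nU^3$. This integer can be written with $\lambda$ binary digits. The map $x\mapsto z(x)$ is injective. Let $T_j$ be the set of vectors obtained from the $z(x)$ by keeping only the $j$ leading digits of each coordinate.

We have $|T_0|=1$ and $|T_\lambda|=2^q$, so $|T_{j+1}|\ge2^{q/\lambda}|T_j|$ for some $j$. Hence some element of $T_j$ has at least $2^{q/\lambda}$ continuations in $T_{j+1}$. Form $X$ by choosing one $x$ for each of these continuations. Let $y_i(x)$ be one minus the $(j+1)$st digit of $z_i(x)$.

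Take distinct $x,x'\in X$. In each coordinate $i$, the numbers $z_i(x)$ and $z_i(x')$ share their $j$ leading digits. If the next digits differ, then $(z_i(x)-z_i(x'))(y_i(x)-y_i(x'))\le-1$. Otherwise this product is zero. The first case occurs for at least one $i$. Summing over $i$ and dividing by $N$ proves the claim. ■

Apply Lemma 1 with $K=8nU$. Let all distances between customers be $1$, and let all depot distances be $D=4n^2U^3$. For $x\in\{0,1\}^A$ and $y\in\{0,1\}^B$, consider the route that visits $s$, then the support of $x$ in increasing order, then $t$, and then the support of $y$ in increasing order. It is elementary and feasible, and its cost is
$$c(x,y)=2D+|x|+|y|+1+2D\,\Gamma(x+y).$$

Let $x,x'\in X$ be distinct, and put $y=y(x)$ and $y'=y(x')$. Lemma 1(ii) and Claim 1 give
$$\begin{aligned}c(x,y)+c(x',y')-c(x,y')-c(x',y)&\le4Da_2(x-x')^TS(y-y')+8Da_2/K\\&\le-3Da_2/U<0.\end{aligned} \tag{6}$$

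Now take any state graph. For each $x\in X$, choose a minimum-weight path that spells the route of $(x,y(x))$, and mark the head of its arc labelled $t$. Suppose that the paths for $x$ and $x'$ have the same marked node. Exchanging their final segments gives two paths with the same total weight, which spell the routes of $(x,y')$ and $(x',y)$. Therefore $c(x,y')+c(x',y)\le c(x,y)+c(x',y')$, contradicting (6). So the marked nodes are distinct, and there are at least $|X|$ nodes. $\square$

### 4.3 Arbitrary algorithms

Theorem 2(b) does not cover algorithms that adapt to the dual values or do not use dynamic programming. For these we need a reduction. The following lemma finds noninteracting pairs inside any matrix of large off-diagonal rank.

**Lemma 3.** *If $\rho\ge4\lambda m^2$, there are vectors $u_1,w_1,\dots,u_m,w_m\in\{-1,0,1\}^n$ with pairwise disjoint supports, each with coordinate sum zero, such that $u_e^TSw_e\ge1/U$ for all $e$, and $y^TSy'=0$ for every other pair $\{y,y'\}$ of distinct vectors in the list.*

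*Proof.* Let $g=2m\lambda$, and take disjoint sets $A,B$ with $\operatorname{rank}S[A,B]\ge\rho-1\ge2gm-1$. We choose the pairs one at a time, with $u_e$ supported in $A$ and $w_e$ supported in $B$, each on at most $g$ coordinates.

Suppose that fewer than $m$ pairs have been chosen. Let $A'\subseteq A$ and $B'\subseteq B$ be the unused coordinates. At most $2g(m-1)$ rows and columns have been used in total, so
$$\operatorname{rank}S[A',B']\ge2g-1. \tag{7}$$
Call a nonzero vector $y\in\{-1,0,1\}^n$ *good* if it has at most $g$ nonzero coordinates, has coordinate sum zero, and satisfies $y^TNSy'=0$ for every vector $y'$ chosen so far.

Every set of $g$ coordinates supports a good vector. Indeed, goodness requires at most $2m-1$ integer linear forms to vanish. Each of them takes at most $2n^2U^3+1\le 2^\lambda$ values on 0/1 vectors. Since $2^g>2^{(2m-1)\lambda}$, two distinct 0/1 vectors on the given coordinates agree on all the forms, and their difference is good.

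Let $\mathcal U\subseteq\mathbb R^{A'}$ be the span of the good vectors supported in $A'$. There is a set of $\dim\mathcal U$ coordinates on which no nonzero vector of $\mathcal U$ vanishes identically. Its complement in $A'$ supports no good vector, so it has fewer than $g$ elements. Thus $\mathcal U$ has codimension at most $g-1$. The same holds for the corresponding space $\mathcal W\subseteq\mathbb R^{B'}$.

By (7), the bilinear form $u^TSw$ has rank at least $2g-1-2(g-1)=1$ on $\mathcal U\times\mathcal W$. It is therefore nonzero on some pair $(u,w)$ of good vectors supported in $A'$ and $B'$. After changing the sign of $w$ if necessary, integrality of $NS$ gives $u^TSw\ge1/U$. $\square$

The vectors in Lemma 3 depend only on $\xi$. We do not know how to find them efficiently, so the reduction receives them as advice.

**Theorem 3.** *Let $\xi$ be a demand model with $\rho\ge4\lambda m^2$. Given $\xi$, the vectors of Lemma 3, and a graph $H$ with at most $m$ edges and no isolated vertices, one can construct in time polynomial in $nU$ a metric instance on an extension of $\xi$, dual values, and a number $\kappa$, all polynomially bounded, with the following property. In every pricing scheme, the optimal value of (3) is within $1/8$ of $\kappa-\alpha(H)$, where $\alpha(H)$ is the independence number of $H$.*

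*Proof.* Let $H$ have vertices $1,\dots,h$. For each edge $e$, give $u_e$ to one endpoint and $w_e$ to the other. Let $y_i$ be the sum of the vectors given to vertex $i$. For $i\ne j$, the number $\gamma_{ij}=y_i^TSy_j$ is at least $1/U$ if $ij\in E(H)$, and is zero otherwise.

Let $P_i^1$ and $P_i^0$ be the sets of customers on which $y_i$ equals $1$ and $-1$, respectively. These sets are nonempty and pairwise disjoint, and $|P_i^0|=|P_i^1|$. Their union over all $i$ is the set of active customers. Put $\ell=\sum_i|P_i^0|$.

Apply Lemma 1 with $K=64(n+1)J$, where $J=16(n+1)^3U^3$. For $x\in\{0,1\}^h$, let $k(x)=k(0)+\sum_ix_iy_i$ be the indicator vector of $\bigcup_iP_i^{x_i}$. Then
$$f(k(x))=f(k(0))+\sum_i\delta_ix_i+2a_2\sum_{ij\in E(H)}\gamma_{ij}x_ix_j, \tag{8}$$
where $\delta_i=f(k(0)+y_i)-f(k(0))$. Lemma 1(ii) gives $|\delta_i|\le 1/K+2a_2/K\le2/K$.

Build an auxiliary graph $F$ as follows. Arrange each $P_i^0$ and each $P_i^1$ as a path. For $i<h$, join the last vertices of both paths for $i$ to the first vertices of both paths for $i+1$. Join $s$ to the first vertices for $i=1$, and $t$ to the last vertices for $i=h$. Inactive customers are isolated. The shortest $s$–$t$ paths in $F$ have $\ell+1$ edges and correspond to the vectors $x\in\{0,1\}^h$. Call the associated routes, in either direction, *canonical*. They are elementary and feasible.

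Set $D=U/(2a_2)$ and $W=D/J$. All depot distances are $D$, and for customers $i,j$ we put
$$d_{ij}=W\min\{\operatorname{dist}_F(i,j),\,\ell+1\}\le D.$$
These distances are metric. Give each active customer the dual value $W/2$. For each $i$, increase the dual value of one customer in $P_i^1$ by $\theta_i=2D\delta_i+1$. Since $1=2Da_2/U\le2D/K$, we have $|\theta_i|\le6D/K$. Complete $\pi$ by Lemma 2, and let
$$\kappa_0=2D+W(\ell/2+1)-\pi_s-\pi_t.$$
By (2), the canonical routes for $x$ have reduced cost
$$\kappa_0+2D\,\Gamma(k(x))-\sum_i\theta_ix_i. \tag{9}$$

**Claim 2:** In every pricing scheme, all optimal routes are canonical.

*Proof:* By Lemma 2, it suffices to consider an admissible route $R$ that is not canonical. Suppose that it makes $p$ visits to active customers. It has $p+1$ steps between customers, and it contains a walk between $s$ and $t$. Hence
$$d(R)-2D\ge W(\max\{p,\ell\}+1).$$
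If $p=\ell$ and equality holds, then every step is an edge of $F$ and the walk between $s$ and $t$ uses all the steps, so $R$ is canonical. All distances between customers are multiples of $W$. With $\Delta=\max\{1,|p-\ell|\}$, we therefore have in all cases
$$d(R)-2D-Wp/2\ge W(\ell/2+1)+W\Delta/2.$$
Moreover $\hat c_R\ge d(R)$, $p\le(\ell+1)\Delta$, and $D/K=W/(64(n+1))$. So the reduced cost of $R$ is at least
$$\kappa_0+\Delta\big(W/2-6(\ell+1)D/K\big)\ge\kappa_0+3W/8.$$
By (9) and Lemma 1(ii), the canonical route for $x=0$ has reduced cost at most $\kappa_0+2D/K\le\kappa_0+W/32$. Thus $R$ is not optimal. ■

Let $\kappa=\kappa_0+2Df(k(0))$. By (8) and Lemma 1(ii), the value (9) is within $U/K\le1/16$ of
$$\kappa+\sum_{ij\in E(H)}2U\gamma_{ij}\,x_ix_j-\sum_ix_i.$$
Every edge has coefficient at least $2$. If $x$ selects both ends of an edge, deselecting one of them lowers this expression. Its minimum is therefore $\kappa-\alpha(H)$. $\square$

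The three theorems give a dichotomy. Running times below are measured with $U$ and $Q$ in unary.

**Corollary 2.** *Assume NP $\not\subseteq$ P/poly. Let $\mathcal C$ be a class of normal models with a common bound $U$ that is closed under deleting customers. Consider the instances on members of $\mathcal C$ and their extensions.*

*(a) Exact pricing is solvable in polynomial time if and only if $r$ is bounded on $\mathcal C$.*

*(b) Some pricing scheme is solvable in polynomial time if and only if $\rho$ is bounded on $\mathcal C$.*

*Proof.* Sufficiency follows from Theorems 1(a) and 2(a). If $r$ is unbounded, then deleting customers gives, for every $q$, a member with $n=r=q$. If $\rho$ is unbounded, it gives a member with $n=2q$ and $\rho=q$, for which Theorem 3 allows $m=\lfloor\sqrt{q/(4\lambda)}\rfloor$ with $\lambda=O(\log q)$. Using these members and the vectors of Lemma 3 as advice, Theorems 1(b) and 3 turn a polynomial-time pricing algorithm into polynomial-size circuits for an NP-hard problem. $\square$

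The closure assumption can be dropped under the non-uniform exponential time hypothesis (ETH). This states that, for some $\delta>0$, 3-SAT on $h$ variables has no circuits of size $O(2^{\delta h})$. By the sparsification lemma and standard reductions [Impagliazzo et al., 2001], it rules out circuits of size $2^{o(h)}$ for Hamiltonian path on $h$ vertices, and of size $2^{o(m)}$ for independent set on graphs with $m$ edges.

**Corollary 3.** *Assume the non-uniform ETH. For each large $n$, let a demand model of either type be given, with $n$ customers and $U\le n^{O(1)}$. Consider the instances on extensions of these models.*

*(a) If $r/\log n\to\infty$, exact pricing is not solvable in polynomial time.*

*(b) If $\rho/\log^3n\to\infty$, no pricing scheme is solvable in polynomial time.*

*(c) If $\rho/\log^\gamma n\to\infty$ for every $\gamma$, no pricing scheme is solvable in quasi-polynomial time.*

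*Proof.* For (b), let $m_n=\lfloor\sqrt{\rho/(4\lambda)}\rfloor$, so that $m_n/\log n\to\infty$. Given $m$, take the least $n$ with $m_n\ge m$. Then $m>m_{n-1}$, so $\log n=o(m)$. By Theorem 3, a polynomial-time pricing algorithm would give circuits of size $2^{o(m)}$ for independent set. In (c), the same choice gives $\log^\gamma n=o(m)$ for every $\gamma$. Part (a) follows in the same way from Theorem 1(b). $\square$

### 4.4 Sampled scenarios and other recourse policies

Scenario sets usually come from sampling. The next result shows that such sets have large off-diagonal rank as soon as each demand is somewhat unpredictable. The proof uses the subspace argument of Odlyzko [1988].

**Proposition 1.** *Let $\zeta$ be a random vector in $\{1,\dots,U\}^n$ and let $p>0$. Suppose that, for every $i$ and conditionally on any values of $\zeta_1,\dots,\zeta_{i-1}$, no value of $\zeta_i$ has probability above $1-p$. Let $\xi$ be the scenario model given by $N\le U$ independent samples of $\zeta$, and let $n'=\lfloor n/2\rfloor$. With probability at least $1-2e^{-pn'/8}$,*
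$$\rho\ge\min\{N,\,pn'/2\}-1.$$

*Proof.* Let $X$ be the $N\times n$ matrix of samples. Let $A$ consist of the first $n'$ customers and $B$ of the next $n'$, so that $NS[A,B]=X_A^TX_B$. Reveal the columns of $X$ in order. Given the earlier columns, the entries of the next one are independent, and each takes any given value with probability at most $1-p$. So this column satisfies a given nontrivial linear equation with probability at most $1-p$.

Hence each column of $X_A$ increases the rank of $X_A$ with conditional probability at least $p$, until that rank is $N$. Likewise, each column of $X_B$ increases the rank of $X_A^TX_B$ with conditional probability at least $p$, until it equals $\operatorname{rank}X_A$. Two Chernoff bounds give $\operatorname{rank}S[A,B]\ge\min\{N,pn'/2\}$ with the stated probability. Passing from $S$ to $\Sigma$ loses at most one. $\square$

For $N\le pn'/2$, the instance of Theorem 2(b) thus needs $2^{(N-2)/\lambda}$ states with high probability, while $(nU)^{O(N)}$ states suffice by Theorem 1(a). The exponential dependence on the number of scenarios is therefore typical.

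This applies even when the $\zeta_i$ are i.i.d. and nonconstant. In that case $\zeta$ itself has a state graph of pseudo-polynomial size, since on an elementary route it is enough to count the visited customers and remember whether $s$ and $t$ were seen. The difficulty is created by sampling.

Fukasawa and Gunter [2023] noted that their results need not carry over to more elaborate recourse policies. Our bounds in terms of $\rho$ do.

**Proposition 2.** *For scenario models, Theorems 2(b) and 3 remain true if elementary routes are costed under any policy that serves all demand using back-and-forth trips and preventive returns to the depot, and whose expected cost is at most that of the classical policy. This includes optimal restocking [Yee and Golden, 1980] and the optimal policy that knows the scenario in advance.*

*Proof.* Let $d_{\max}\le D$ be the largest distance between two customers. Every return to the depot costs at least $2D-d_{\max}$, and total demand $x$ requires at least $\lceil x/Q\rceil-1$ returns. So for an elementary route through $s$ and $t$ with visit counts $k$, the recourse cost lies between $(2D-d_{\max})\Gamma(k)$ and $2D\,\Gamma(k)$. By (10) below, $\Gamma(k)\le2a_2n^2U^2$.

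In Theorem 2(b) we have $d_{\max}=1$. The left side of (6) changes by at most $4a_2n^2U^2=Da_2/U$ and remains negative.

In Theorem 3, Lemma 2 and Claim 2 use only that recourse costs are nonnegative and, on elementary routes, at most the classical ones. The cost of a canonical route changes by at most
$$W(\ell+1)\cdot2a_2n^2U^2=(\ell+1)n^2U^3/J\le1/16,$$
so the total error is still at most $1/8$. $\square$

### 4.5 The auxiliary customers

It remains to prove Lemma 1. Write $T=k^T\xi$ and $G(x)=\mathrm{RF}(\xi_s+\xi_t+x)$, so that $\Gamma(k)=\mathbb E[G(T)]$. We choose the auxiliary demands so that $G$ is quadratic, or nearly so, around zero. In both cases we find $L\ge K$ such that the conclusions of (ii) hold for $|k|\le L$, and the conclusion of (iii) holds for feasible $k$ with $|k|>L$.

*Proof of Lemma 1 for scenario models.* Let
$$L=n^2U^3(K+U),\qquad M=2UL,\qquad Q=12M,\qquad Z=KM(M+1).$$
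Set $\xi_s=4M$. Let $\xi_t=8M+1-j$ with probability $j/Z$ for $j=1,\dots,M$, and let $\xi_t=7M$ otherwise. The extension can be written as a list of $NZ$ equally likely scenarios. Since $\mathbb P\{\xi_t>7M\}=1/(2K)$, property (i) holds and
$$M/2\le Q-\mathbb E[\xi_s+\xi_t]\le M.$$

For integers $0\le x\le M$ we have $G(x)=\sum_{j\le x}j/Z=x(x+1)/(2Z)$. Put $a_0=0$ and $a_1=a_2=1/(2Z)$. If $|k|\le L$, then $T\le M/2$. So $k$ is feasible and
$$\Gamma(k)=a_2\,\mathbb E[T(T+1)]=f(k)\le1/K. \tag{10}$$

Now let $k$ be feasible with $|k|>L$. Feasibility gives $|k|\le UM$. Some customer $i$ has $k_i\ge|k|/n$, and $\xi_i\ge1$ with probability at least $1/U$. Since $G$ is nondecreasing,
$$\Gamma(k)\ge\frac{a_2}{U}\min\Big\{\frac{|k|}{n},M\Big\}^2\ge\frac{a_2|k|^2}{n^2U^3}\ge a_2(K+U)|k|\ge a_1\mu^Tk+a_2K|k|. \qquad\square$$

*Proof of Lemma 1 for normal models.* Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Put $L=K+2$ and $z=\lceil\sqrt{2\log_2(2K)}\rceil$. Then $e^{-z^2/2}\le1/(2K)$ and $\varphi(z)\ge(2K)^{-6}/3$.

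Let $\sigma=C_1K^7(UL)^3$, where the even integer $C_1$ is a sufficiently large absolute constant. Set $M=z\sigma$ and $Q=12M$. Let $\xi_s$ and $\xi_t$ have means $4M$ and $7M$, and variance $\sigma^2/2$ each. Property (i) holds, and
$$G(x)=\sum_{j\ge0}\Phi\Big(\frac x\sigma-z-12zj\Big).$$

The arguments of $\Phi$ are at least $12$ apart. Hence $|G^{(i)}(x)|\le C_0/\sigma^i$ for $i=1,2,3$ and all real $x$, with an absolute constant $C_0$. For $x\le M$ all arguments are nonpositive, so each term is convex there, and so is $G$. Let $g_0=G(0)$, $g_1=G'(0)$ and $g_2=G''(0)/2$. The bound $\Phi(-x)\le\frac12e^{-x^2/2}$ for $x\ge0$ gives $g_0\le1/(2K)$. Also,
$$\frac{(2K)^{-6}}{6\sigma^2}\le\frac{z\varphi(z)}{2\sigma^2}\le g_2\le\frac1{2K}.$$

Let $|k|\le L$. Then $\mu^Tk\le UL\le M$, so $k$ is feasible. The variable $T$ is normal with $\mathbb E[T^2]=k^TSk\le2U^2L^2$. From $\mathbb E[T^4]\le3\,\mathbb E[T^2]^2$ we get $\mathbb E|T|^3\le7(UL)^3$. Taylor's theorem and the choice of $\sigma$ give
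$$|\Gamma(k)-g_0-g_1\mu^Tk-g_2k^TSk|\le\frac{7C_0(UL)^3}{6\sigma^3}\le\frac{g_2}{4K}. \tag{11}$$
Moreover, $\Gamma(k)\le g_0+C_0\mathbb E|T|/\sigma\le1/K$. The same Taylor estimate at the point $L$ gives $G(L)-g_0-g_1L\ge g_2(L^2-1)$.

Now let $k$ be feasible with $|k|>L$, and put $x=\mu^Tk$, so that $L<|k|\le x\le M$. Then
$$\Gamma(k)=\sum_{j\ge0}\Phi\Big(\frac{x-M-12Mj}{\sqrt{\sigma^2+k^T\Sigma k}}\Big)\ge G(x),$$
because all the numerators are nonpositive. The function $x\mapsto G(x)-g_0-g_1x$ is convex on $[0,M]$ and vanishes at zero. Therefore
$$\Gamma(k)-g_0-g_1\mu^Tk\ge\frac xL\,g_2(L^2-1)\ge g_2(K+1)|k|. \tag{12}$$

Finally, choose rationals $a_i$ with $|a_i-g_i|\le g_2/(16KU^2L^2)$ for $i=0,1,2$. The lower bound on $g_2$ allows a common denominator polynomial in $UK$, and these approximations are computable in polynomial time. We have $g_2/2\le a_2\le 2g_2\le1/K$. The rounding adds at most $g_2/(4K)$ to the error in (11), which proves (ii). It changes $g_0+g_1\mu^Tk+g_2K|k|$ by at most $g_2|k|$, so (12) proves (iii). $\square$

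## 5 Conclusion

We have related the difficulty of pricing for the CVRPSD to two ranks of the covariance matrix. For scenario and normal models, with two auxiliary customers allowed, the full rank governs the exact pricing of q-routes. The off-diagonal rank is an obstacle for every route relaxation, and for normal demands it determines the size of the smallest state graph up to logarithmic factors in the exponent. A dynamic program that costs all elementary routes exactly, for arbitrary capacities and distances, can therefore stay small only if the covariance matrix is diagonal plus low rank. Sampled scenario sets typically have off-diagonal rank comparable to the smaller of $N$ and $n$.

Three questions remain open. The first is whether the square root in Theorem 3 can be removed, so that the bound for general algorithms matches the bound for state graphs. The second is to characterize the tractable scenario models when the relaxation is free, where higher moments may matter. The third is whether the same classification holds for computing the value of the linear relaxation of the master problem.

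## References

A. A. Albert. The matrices of factor analysis. *Proceedings of the National Academy of Sciences*, 30:90–95, 1944.

K. Allemand, K. Fukuda, T. M. Liebling, and E. Steiner. A polynomial case of unconstrained zero-one quadratic optimization. *Mathematical Programming*, 91:49–52, 2001.

R. Baldacci, A. Mingozzi, and R. Roberti. New route relaxation and pricing strategies for the vehicle routing problem. *Operations Research*, 59:1269–1283, 2011.

V. Chandrasekaran, N. Srebro, and P. Harsha. Complexity of inference in graphical models. In *Proceedings of the 24th Conference on Uncertainty in Artificial Intelligence*, 2008.

C. H. Christiansen and J. Lysgaard. A branch-and-price algorithm for the capacitated vehicle routing problem with stochastic demands. *Operations Research Letters*, 35:773–781, 2007.

A. Del Pia and A. Khajavirad. Beyond hypergraph acyclicity: limits of tractability for pseudo-Boolean optimization. arXiv:2410.23045, 2024.

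T. Dinh, R. Fukasawa, and J. Luedtke. Exact algorithms for the chance-constrained vehicle routing problem. *Mathematical Programming*, 172:105–138, 2018.

M. Dror. Note on the complexity of the shortest path models for column generation in VRPTW. *Operations Research*, 42:977–978, 1994.

A. M. Florio, M. Gendreau, R. F. Hartl, S. Minner, and T. Vidal. Recent advances in vehicle routing with stochastic demands: Bayesian learning for correlated demands and elementary branch-price-and-cut. *European Journal of Operational Research*, 306:1081–1093, 2023.

R. Fukasawa and J. Gunter. The complexity of branch-and-price algorithms for the capacitated vehicle routing problem with stochastic demands. *Operations Research Letters*, 51:11–16, 2023.

H. N. Gabow, S. N. Maheshwari, and L. J. Osterweil. On two problems in the generation of program test paths. *IEEE Transactions on Software Engineering*, 2:227–231, 1976.

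C. Gauvin, G. Desaulniers, and M. Gendreau. A branch-cut-and-price algorithm for the vehicle routing problem with stochastic demands. *Computers & Operations Research*, 50:141–153, 2014.

M. Gendreau, O. Jabali, and W. Rei. Future research directions in stochastic vehicle routing. *Transportation Science*, 50:1163–1173, 2016.

R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63:512–530, 2001.

E. Kushilevitz and N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.

A. M. Odlyzko. On subspaces spanned by random selections of ±1 vectors. *Journal of Combinatorial Theory, Series A*, 47:124–133, 1988.

M. J. Ota and R. Fukasawa. Hardness of pricing routes for two-stage stochastic vehicle routing problems with scenarios. *Operations Research*, 73:2177–2187, 2025a.

M. J. Ota and R. Fukasawa. On vehicle routing problems with stochastic demands – Generic disaggregated integer L-shaped formulations. arXiv:2510.04043, 2025b.

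R. Spliet. The complexity of the pricing problem of the set partitioning formulation of vehicle routing problems. *Operations Research*, 71, 2023.

J. R. Yee and B. L. Golden. A note on determining operating strategies for probabilistic vehicle routing. *Naval Research Logistics Quarterly*, 27:159–163, 1980.
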